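# Geodesic Convex Combinations and Convex Hulls on Hadamard Manifolds: Rigidity, Gaps and Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a subset $X$ of a Hadamard manifold $M$, let $S(X)$ be the set of iterated geodesic convex combinations of points of $X$, of any length and with repetitions allowed. We prove that $S(X)$ is dense in the convex hull of $X$ for every three-point set $X$ if and only if $M$ has constant curvature or dimension at most two. The same holds when $S$ is applied any fixed number of times. We then consider symmetric spaces of noncompact type. In rank one, the Hausdorff distance between $S(X)$ and the convex hull is uniformly bounded. In higher rank, it is at least a fixed fraction of the diameter for suitable, arbitrarily large three-point sets. In every rank, if $X$ has $m\ge 2$ points, the closure of $S(X)$ contains no ball of radius greater than $C\log m$, where $C$ depends only on $M$. This order is sharp.

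**Key Words and Phrases:** Hadamard manifold, convex hull, geodesic convex combination, star-shaped set, symmetric space.

**2020 Mathematics Subject Classifications:** 52A55, 53C20, 53C35, 15B48

---

## 1. Introduction

On a Hadamard manifold, the convex combinations used in fixed point and equilibrium theory have to be rebuilt from geodesics. The usual way is to insert the points one at a time: start at $x_0$, move part of the way toward $x_1$, then part of the way toward $x_2$, and so on. This construction underlies the KKM lemma of Colao et al. [7], the inductive means of Sturm [16], and incremental proximal methods for means and medians [1].

Rahimi, Farajzadeh and Vaezpour [15] collect all points obtained in this way from a set $X$ into one set $S(X)$. Their Lemma 6 states that $S(X)$ equals the convex hull $co(X)$ when the curvature is $-1$, and they build their extension of the Fan-KKM theorem on it. The definition of $S(X)$ neither bounds the number of steps nor forbids using a point again. So even for three points, $S(X)$ is a union of infinitely many geodesic simplices, and one may hope that it is dense in $co(X)$ in any curvature. We ask whether this is so and, if not, how much of the hull is missed. To our knowledge this has not been studied.

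Several related sets are known to differ from the convex hull. Kristály et al. [12] treated combinations formed in one tangent space, and Goodwin et al. [9] discuss the set of weighted means. Bessenyei, Kertész and Lovas [3] showed that in $\mathbb H^2\times\mathbb R$ a cone over a convex set need not be convex. Lytchak and Petrunin [13] proved that, for generic metrics in dimension at least three, finitely many rounds of joining pairs of points do not produce the hull of a triangle. None of these results controls an unbounded number of steps.

The closest result is due to Zou [17]. He proved that in dimension at least three, all star-shaped sets have convex kernels exactly when the curvature is constant. His counterexamples are domains with two star centers whose midpoint is not a center. Such a domain still contains the convex hull of the two centers. Our question is equivalent to asking whether a closed set must *contain* the convex hull of its star centers.

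We prove three results.

First, if $\dim M\ge3$ and the curvature is not constant, then for each $k$ there are three points for which the $k$-fold iterate $S(\cdots S(X)\cdots)$ is not dense in $co(X)$ (Theorem 1). The proof measures the thickness of a small triangle at distance $t$ from one edge. In a limiting model, each iterate has height at most $0.35\,t\log(1/t)+O(t)$, while the hull reaches $t\log(1/t)/(4\log 2)$, and $1/(4\log2)>0.36$. The idea of looking along a geodesic in the boundary of the hull comes from the key lemma of [13].

Second, in a symmetric space of noncompact type, $S(X)$ has holes at every scale above a constant multiple of $\log|X|$, however far apart the points of $X$ are (Theorem 2). This follows from a family of linear inequalities for positive definite matrices that hold on $S(X)$ but can fail on $co(X)$.

Third, in every such space of rank at least two, there are arbitrarily large three-point sets for which the Hausdorff distance from $S(X)$ to $co(X)$ is comparable to the diameter (Theorem 3). In rank one this distance is bounded, by a theorem of Bowditch [5].

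Section 2 recalls the facts we need. Section 3 contains the three theorems and ends with an application to means and incremental proximal methods.

## 2. Preliminaries

Throughout, $M$ is a smooth finite-dimensional Hadamard manifold. We write $a\#_sb$, $0\le s\le1$, for the constant-speed geodesic from $a$ to $b$. The convex hull $co(X)$ is the smallest convex set containing $X$.

**Proposition 1.** *[6]. The function $s\mapsto d(a\#_sb,\,a'\#_sb')$ is convex. Busemann functions and distances to closed convex sets are convex. Along a geodesic $c$, the second derivative of $d(p,c)^2$ is at least $2|c'|^2$. The map $\exp_a^{-1}$ is $1$-Lipschitz, that is,*
$$d(b,c)^2\ge d(a,b)^2+d(a,c)^2-2\langle\exp_a^{-1}b,\exp_a^{-1}c\rangle. \tag{1}$$

**Definition 1.** *[15]. For a nonempty $X\subset M$, the set $S(X)$ consists of all points*
$$(\cdots((x_0\#_{s_1}x_1)\#_{s_2}x_2)\cdots)\#_{s_n}x_n,\qquad n\ge0,\quad x_i\in X,\quad s_i\in[0,1].$$

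In [15] this point is written $D(x_0,\dots,x_n;t_0,\dots,t_n)$, with $t_i=s_i\prod_{j>i}(1-s_j)$ and $s_0=1$. We put $S^0(X)=X$ and $S^k(X)=S(S^{k-1}(X))$. All these sets lie in $co(X)$. We also put
$$\operatorname{gap}(X)=\sup_{y\in co(X)}d(y,S(X)),$$
so that $\operatorname{gap}(X)\le\operatorname{diam}X$.

A set $\Omega$ is *star-shaped about* $x\in\Omega$ if $a\#_sx\in\Omega$ for all $a\in\Omega$ and $s\in[0,1]$. The set of all such $x$ is the *kernel* of $\Omega$.

**Remark 1.** $S(X)$ is the smallest set that is star-shaped about every point of $X$. By continuity, its closure is also star-shaped about every point of $X$.

**Proposition 2.** *[11], [17, Theorem 1.1 and Proposition 5.1]. If $\dim M\le2$ or $M$ has constant curvature, the kernel of every star-shaped set is convex.*

**Proposition 3.** *[5, Proposition 2.5.4]. Let the curvature of $M$ lie between two negative constants. Let $\Omega$ be a compact set such that every geodesic segment with ends in $\Omega$ stays within distance $\delta$ of $\Omega$. Then $co(\Omega)$ lies within a distance of $\Omega$ that depends only on $\delta$ and the curvature bounds.*

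For symmetric spaces we refer to [10]. A space of noncompact type has no Euclidean factor.

**Proposition 4.** *A symmetric space of noncompact type and rank at least two contains a complete totally geodesic copy of $SL_3(\mathbb R)/SO(3)$ or of $\mathbb H^2\times\mathbb H^2$, up to rescaling the factors.*

Indeed, each irreducible factor contains a hyperbolic plane, which settles the reducible case. In the irreducible case, the Lie algebra of the isometry group contains $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{sp}_4(\mathbb R)\supset\mathfrak{sl}_2(\mathbb R)\oplus\mathfrak{sl}_2(\mathbb R)$ [2, Section 1.6]. The corresponding semisimple subgroup has a totally geodesic orbit [14].

Finally, let $\mathcal P_N$, $N\ge2$, be the Hadamard manifold of real positive definite $N\times N$ matrices [4]. Its distance and geodesics are
$$d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F,\qquad x\#_sy=x^{1/2}(x^{-1/2}yx^{-1/2})^sx^{1/2}.$$
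The operation $\#_s$ commutes with congruences and is monotone in both arguments. Multiplying $x$ or $y$ by a positive scalar changes $x\#_sy$ by a positive scalar. If $d(x,y)\le r$, then $e^{-r}x\le y\le e^rx$. The matrices of determinant one form the space $SL_N(\mathbb R)/SO(N)$.

**Proposition 5.** *[8]. In any orthonormal basis, the sum of two diagonal entries of a symmetric matrix is at least the sum of its two smallest eigenvalues.*

## 3. Main results

### 3.1. Density of $S(X)$ and constant curvature

We begin with a model on $\mathbb R^3$. Its geodesics are the solutions of
$$t''=0,\qquad w''=0,\qquad z''=-t\,(w')^2. \tag{2}$$
The solution from $a=(t_0,w_0,z_0)$ to $b=(t_1,w_1,z_1)$ is
$$\Gamma(a,b;s)=(1-s)a+sb+\Big(0,\,0,\,\tfrac{s(1-s)}6(w_1-w_0)^2\big((2-s)t_0+(1+s)t_1\big)\Big). \tag{3}$$

We use the norm $\|(t,w,z)\|=4|t|+4|w|+|z|$. When $|t_i|,|w_i|\le1$, the coefficient of $s(1-s)$ in (3) has partial derivatives in $t_i,w_i$ of absolute value at most $2$. Hence, on $[-1,1]^2\times\mathbb R$,
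$$\|\Gamma(a,b;s)-\Gamma(\bar a,\bar b;s)\|\le\big(1-\tfrac s2\big)\|a-\bar a\|+\tfrac{3s}2\|b-\bar b\|. \tag{4}$$

Put $\rho=7/20$. For $k\ge0$ define
$$\phi_k(t,w)=t\Big(\rho\log\frac1t+3k-\frac{w^2}3\Big),\qquad \phi_k(0,w)=0,$$
$$Z_k=\{(t,w,z):\ 0\le t\le1,\ |w|\le1,\ z\le\phi_k(t,w)\}.$$
The sets $Z_k$ are closed and increase with $k$. The set $Z_0$ contains the three points $q_0=(1,0,0)$ and $a_\pm=(0,\pm1,0)$.

**Lemma 1.** *Let $k\ge1$. If $a\in Z_k$ and $b\in Z_{k-1}$, then $\Gamma(a,b;s)\in Z_k$ for all $s\in[0,1]$.*

*Proof.* Write $\Gamma(a,b;s)=(t,w,z)$ and $F(s)=z-\phi_k(t,w)$. The case $t_0=t_1=0$ is clear. Otherwise $t>0$ for $0<s<1$, and Taylor's formula applied to (2) on $[s,1]$ gives
$$(1-s)t'=t_1-t,\qquad(1-s)w'=w_1-w,\qquad(1-s)z'=z_1-z+(w_1-w)^2\Big(\frac t3+\frac{t_1}6\Big).$$
We have
$$\partial_t\phi_k=\rho\log\frac1t-\rho+3k-\frac{w^2}3,\qquad \phi_k-t\,\partial_t\phi_k=\rho t,\qquad\partial_w\phi_k=-\frac23tw.$$
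Using $z_1\le\phi_{k-1}(t_1,w_1)$, we obtain
$$
\begin{aligned}
(1-s)F'+F&\le t\Big(\frac{w_1^2-w^2}3-\rho\Big)+t_1\Big(\rho\log\frac t{t_1}+\rho-3+\frac{w^2-w_1^2}3+\frac{(w_1-w)^2}6\Big)\\
&\le-\frac t{60}+t_1\Big(\rho\log\frac t{t_1}+\rho-2\Big),
\end{aligned}
$$
where the terms with the factor $t_1$ are zero if $t_1=0$.

If $t_1>0$, apply $\log x\le x-1$ with $x=t/(21t_1)$. Since $\rho/21=1/60$, the last expression is at most $t_1(\rho\log21-2)<0$.

Thus $F(s)/(1-s)$ is nonincreasing on $(0,1)$ in both cases. As $F$ is continuous on $[0,1]$ and $F(0)\le0$, we get $F\le0$. ◄

The next lemma uses an operation that is not available in Definition 1: at each stage it averages two points that have both just been constructed.

**Lemma 2.** *Define*
$$q_{n+1}=\Gamma\big(\Gamma(q_n,a_+;\tfrac12),\,\Gamma(q_n,a_-;\tfrac12);\,\tfrac12\big). \tag{5}$$
*Then $q_n=(2^{-n},0,2^{-n}n/4)$, and $q_{500k}\notin Z_k$ for every $k\ge1$.*

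*Proof.* At $s=1/2$ the correction term in (3) is $(w_1-w_0)^2(t_0+t_1)/16$. If $q_n=(t,0,z)$, the two inner points of (5) are $(t/2,\pm1/2,z/2+t/16)$. Hence $q_{n+1}=(t/2,0,z/2+t/8)$, which gives the formula for $q_n$.

Since $\rho\log2<0.243$, we have $\phi_k(2^{-n},0)<2^{-n}(0.243\,n+3k)$. For $n=500k$ this is less than $2^{-n}n/4$. ◄

We now show that the model appears at every point where the curvature is not isotropic.

**Lemma 3.** *Suppose that the sectional curvatures at $p\in M$ are not all equal. There is a constant $C_0$ such that, for every small $\varepsilon>0$, there are a three-point set $X_\varepsilon\subset\bar B(p,\varepsilon)$ and a continuous map $\Phi:\bar B(p,\varepsilon)\to[-1,1]^2\times\mathbb R$ with $\Phi(X_\varepsilon)=\{q_0,a_+,a_-\}$ and*
$$\|\Phi(a\#_sb)-\Gamma(\Phi(a),\Phi(b);s)\|\le C_0\,\varepsilon s\qquad\text{for all }a,b\in co(X_\varepsilon),\ s\in[0,1]. \tag{6}$$

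*Proof.* Let $R$ be the curvature tensor at $p$. There are orthonormal vectors $e,f,\nu$ with $\langle R(e,f)f,\nu\rangle\neq0$. Otherwise every operator $R(\cdot,f)f$ would be scalar on $f^\perp$. Then any two planes sharing a line would have the same curvature, and hence so would all planes.

Let $P$ be the span of $e$ and $f$. The linear form $v\mapsto\langle R(e,f)v,\nu\rangle$ is nonzero on $P$. Rotating $(e,f)$ inside $P$ does not change $R(e,f)$, so we may assume
$$\langle R(e,f)e,\nu\rangle=0,\qquad\kappa:=\langle R(e,f)f,\nu\rangle\ne0.$$
Put $\xi=\exp_p^{-1}$ and $X_\varepsilon=\{\exp_p(\varepsilon e),\exp_p(\varepsilon f),\exp_p(-\varepsilon f)\}$. Define $\Phi=(t,w,z)$ by
$$t=\frac{\langle\xi,e\rangle}\varepsilon,\qquad w=\frac{\langle\xi,f\rangle}\varepsilon,\qquad z=\frac{\langle\xi,\nu\rangle}{\kappa\varepsilon^3}-\frac{tw^2}6.$$
Then $\Phi(X_\varepsilon)$ is as stated. In normal coordinates, geodesics near $p$ satisfy
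$$\xi''=-\tfrac23R(\xi,\xi')\xi'+O(|\xi|^2|\xi'|^2). \tag{7}$$

By (7) and Proposition 1, there is a constant $C$ such that $\langle\xi,n\rangle+C\varepsilon|\xi|^2$ is convex on $\bar B(p,\varepsilon)$ for every unit vector $n\perp P$. This function equals $C\varepsilon^3$ on $X_\varepsilon$. Therefore the component $\xi^\perp$ orthogonal to $P$ is $O(\varepsilon^3)$ on $co(X_\varepsilon)$.

Now consider a geodesic $[0,1]\to co(X_\varepsilon)$. Along it, $|\xi|\le\varepsilon$, $|\xi'|\le2\varepsilon$ and $\xi''=O(\varepsilon^3)$. Since $\xi^\perp$ and its second derivative are $O(\varepsilon^3)$, so is its first derivative. Thus (7) gives $t'',w''=O(\varepsilon^2)$ and
$$\frac{\langle\xi'',\nu\rangle}{\kappa\varepsilon^3}=-\tfrac23(tw'-wt')w'+O(\varepsilon).$$
Also $(tw^2)''=4wt'w'+2t(w')^2+O(\varepsilon^2)$. Hence $z''=-t(w')^2+O(\varepsilon)$.

The functions $t$ and $w'$ differ by $O(\varepsilon^2)$ from those of the model geodesic with the same ends. So the difference in (6) vanishes at $s=0$ and $s=1$ and has second derivative $O(\varepsilon)$. This proves (6). ◄

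**Theorem 1.** *For a Hadamard manifold $M$ the following are equivalent.*

*(i) $\dim M\le2$, or $M$ has constant sectional curvature.*

*(ii) $S(X)=co(X)$ for every nonempty $X\subset M$.*

*(iii) There is $k\ge1$ such that $S^k(X)$ is dense in $co(X)$ for every three-point set $X\subset M$.*

*More precisely, suppose that the sectional curvatures at $p$ are not all equal. Then for each $k\ge1$, every neighbourhood of $p$ contains a three-point set $X$ with $co(X)\not\subset\overline{S^k(X)}$.*

*Proof.* Assume (i). The kernel of $S(X)$ contains $X$ and is convex by Proposition 2. So $co(X)\subset S(X)$, which gives (ii). Clearly (ii) implies (iii). If (i) fails, Schur's lemma provides a point $p$ as in the last assertion. It remains to prove that assertion.

Take $X_\varepsilon$ and $\Phi$ from Lemma 3, and put $E_k=(3^k-1)C_0\varepsilon$. We claim that
$$\operatorname{dist}(\Phi(a),Z_k)\le E_k\qquad\text{for all }a\in S^k(X_\varepsilon). \tag{8}$$
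This is true for $k=0$. Assume it for $k-1$, and let $\Omega$ be the set of $a\in co(X_\varepsilon)$ that satisfy the inequality in (8). Then $S^{k-1}(X_\varepsilon)\subset\Omega$.

Let $a\in\Omega$ and $b\in S^{k-1}(X_\varepsilon)$. Choose $\bar a\in Z_k$ and $\bar b\in Z_{k-1}$ nearest to $\Phi(a)$ and $\Phi(b)$. By Lemma 1, $\Gamma(\bar a,\bar b;s)\in Z_k$. By (4) and (6),
$$\|\Phi(a\#_sb)-\Gamma(\bar a,\bar b;s)\|\le\big(1-\tfrac s2\big)E_k+\tfrac{3s}2E_{k-1}+C_0\varepsilon s=E_k.$$
So $\Omega$ is star-shaped about every point of $S^{k-1}(X_\varepsilon)$, and (8) follows from Remark 1. By continuity, (8) also holds on $\overline{S^k(X_\varepsilon)}$.

Fix $k$ and put $n=500k$. Perform the midpoint operations (5) in $M$, starting from the corresponding points of $X_\varepsilon$. This gives a point $q_n^\varepsilon\in co(X_\varepsilon)$. The number of operations does not depend on $\varepsilon$, so (4) and (6) show that $\Phi(q_n^\varepsilon)\to q_n$ as $\varepsilon\to0$.

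By Lemma 2, $q_n$ has positive distance from the closed set $Z_k$, while $E_k\to0$ as $\varepsilon\to0$. Hence $q_n^\varepsilon\notin\overline{S^k(X_\varepsilon)}$ for all small $\varepsilon$. ◄

**Corollary 1.** *If $\dim M\ge3$ and the curvature is not constant, there is a compact set that is star-shaped about three points and does not contain their convex hull.*

*Proof.* Take $\overline{S(X)}$, with $X$ given by Theorem 1 for $k=1$. ◄

**Remark 2.** The kernel of this set is not convex, so Corollary 1 strengthens the implication (2) $\Rightarrow$ (1) of [17, Theorem 1.1]. In Theorem 1 the three points depend on $k$. We do not claim that one triple works for all $k$.

### 3.2. Holes in $S(X)$ in symmetric spaces

A linear half-space of matrices is in general not geodesically convex. The next lemma shows that it is nevertheless star-shaped about many points.

**Lemma 4.** *Let $X\subset\mathcal P_N$ and let $Q$ be a symmetric matrix. Suppose that for every $x\in X$ the two smallest eigenvalues of $x^{1/2}Qx^{1/2}$ have nonnegative sum. Then $\operatorname{tr}(Qy)\ge0$ for all $y\in\overline{S(X)}$.*

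*Proof.* The closed set $\{y:\operatorname{tr}(Qy)\ge0\}$ contains $X$. We show that it is star-shaped about each $x\in X$.

Let $\operatorname{tr}(Qy)\ge0$. Take an orthonormal eigenbasis of $x^{-1/2}yx^{-1/2}$, with eigenvalues $\mu_1\ge\dots\ge\mu_N>0$. Let $c_1,\dots,c_N$ be the diagonal entries of $x^{1/2}Qx^{1/2}$ in this basis. Then
$$g(s):=\operatorname{tr}\big(Q\,(x\#_sy)\big)=\sum_ic_i\mu_i^s,\qquad g(1)\ge0.$$
By Proposition 5, $c_i+c_j\ge0$ for $i\neq j$, so at most one $c_i$ is negative. There are three cases.

- If no $c_i$ is negative, then $g\ge0$.
- If $c_i<0$ with $i>1$, then $g(s)\ge(c_1+c_i)\mu_1^s\ge0$ for $s\ge0$.
- If $c_1<0$, then $\mu_1^{-s}g(s)$ is nonincreasing, so $g\ge0$ on $[0,1]$.

The lemma now follows from Remark 1. ◄

For a unit vector $u$, define
$$\Psi_u(y)=\log\frac{\langle yu,u\rangle}{\operatorname{tr}y-\langle yu,u\rangle},\qquad y\in\mathcal P_N.$$
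This function is unchanged when $y$ is multiplied by a positive scalar. It is $2$-Lipschitz, because the numerator and the denominator are monotone linear functions of $y$.

**Lemma 5.** *Let $X\subset\mathcal P_N$ and $0<\delta\le1$. Suppose that $\langle x^{-1}u,u\rangle\ge\delta\|x^{-1}\|$ for all $x\in X$, where $\|\cdot\|$ is the operator norm. Then $\Psi_u\le\log(2/\delta)$ on $\overline{S(X)}$.*

*Proof.* Put $Q=I-(1+\delta/2)uu^T$. The conclusion is equivalent to $\operatorname{tr}(Qy)\ge0$, so it suffices to check the hypothesis of Lemma 4. We may scale $x$ so that its smallest eigenvalue is $1$.

Then $(I+x^{-1})^{-1}\le I-\frac12x^{-1}$, and therefore
$$(1+\delta/2)\,\langle(I+x^{-1})^{-1}u,u\rangle\le(1+\delta/2)(1-\delta/2)\le1.$$
This means that $(1+\delta/2)uu^T\le I+x^{-1}$, so $x^{1/2}Qx^{1/2}\ge-I$.

On the other hand, $x^{1/2}Qx^{1/2}$ is $x$ minus a matrix of rank one. By interlacing, its second smallest eigenvalue is at least $1$. So its two smallest eigenvalues have nonnegative sum. ◄

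For a lower bound on $S(X)$ we use the following fact. For weighted means it is a consequence of Sturm's law of large numbers [16]; we give a direct proof.

**Lemma 6.** *Let $X\subset M$ and $y\in M$. Suppose that for every $v\in T_yM$ there is $x\in X$ with $\langle\exp_y^{-1}x,v\rangle\le0$. Then $y\in\overline{S(X)}$.*

*Proof.* Let $y'$ be a point of $\overline{S(X)}$ nearest to $y$, and suppose $y'\ne y$. Choose $x$ for $v=\exp_y^{-1}y'$. Adding the inequalities (1) at the vertices $y$ and $y'$ of the triangle $x,y,y'$ gives
$$\langle\exp_{y'}^{-1}x,\exp_{y'}^{-1}y\rangle\ge d(y,y')^2>0.$$
So for small $s>0$ the point $y'\#_sx\in\overline{S(X)}$ is closer to $y$ than $y'$ is. This is a contradiction. ◄

**Theorem 2.** *Let $M$ be a symmetric space of noncompact type. There are constants $c,C>0$, depending only on $M$, with the following properties.*

*(i) Let $X\subset M$ have $m\ge2$ points. For every $o\in M$ and $r>0$ there is a point $y$ with*
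$$d(o,y)=r,\qquad d(y,S(X))\ge cr-C\log m.$$
*In particular, every closed ball contained in $\overline{S(X)}$ has radius at most $(C/c)\log m$.*

*(ii) For every large $m$ there is an $m$-point set $X$ such that $\overline{S(X)}$ contains a ball of radius $c\log m$.*

*Proof.* (i) We map $M$ into a space of matrices and then choose $u$ so that Lemma 5 applies.

*Step 1: the map.* Write $M=G/K$, where $G$ is the identity component of the isometry group and $K$ is the stabilizer of $o$. By homogeneity, the constants below do not depend on $o$. Let $\theta$ be the Cartan involution, with $\mathfrak g=\mathfrak k\oplus\mathfrak p$, and let $\mathfrak g=\mathfrak k\oplus\mathfrak a\oplus\mathfrak n$ be an Iwasawa decomposition.

Put $l=\dim\mathfrak n$, and give $\Lambda^l\mathfrak g$ the inner product induced by $-B(\cdot,\theta\,\cdot)$, where $B$ is the Killing form. Let $u_0$ be a unit vector spanning $\Lambda^l\mathfrak n$. Let $\pi$ be the representation of $G$ on the span $V$ of the orbit of $u_0$. Then $N=\dim V\ge2$, because $\mathfrak n$ is not an ideal.

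The group $K$ acts on $V$ orthogonally, and $\mathfrak p$ acts by symmetric operators. Hence
$$\iota:M\to\mathcal P_N,\qquad\iota(g\cdot o)=\pi(g)\pi(g)^T,$$
is well defined, is $L$-Lipschitz for some $L$, and commutes with $\#_s$. In particular, $\iota(S(X))=S(\iota(X))$.

Fix a unit vector $H\in\mathfrak a$ on which all positive roots are at least some $\beta>0$. The operator $\operatorname{ad}H$ has exactly $l$ positive eigenvalues, counted with multiplicity. So $u_0$ is an eigenvector for the largest eigenvalue of $H$ on $V$, and the remaining $N-1$ eigenvalues are smaller by at least $\beta$.

*Step 2: the vector $u$.* The map $Y\mapsto\pi(\exp Y)u_0$ is polynomial on $\theta\mathfrak n$. Its values span $V$, since the open Bruhat cell is dense in $G$. In linear coordinates on $\theta\mathfrak n$, substitute $Y=(\tau,\tau^D,\tau^{D^2},\dots)$, with $D$ greater than the degree of this map. Distinct monomials become distinct powers of $\tau$. We obtain a polynomial curve $v(\tau)$, of some degree $n\ge1$, whose coefficients span $V$.

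Consequently there are constants $c_1,C_1>0$ such that
$$\max_{[0,1]}|v|\le C_1,\qquad\max_{\tau\in[0,1]}|\langle v(\tau),\xi\rangle|\ge c_1\quad\text{for all unit }\xi\in V.$$
By the Iwasawa decomposition, $v(\tau)/|v(\tau)|\in\pi(K)u_0$ for every $\tau$.

Let $X=\{x_1,\dots,x_m\}$, and let $\xi_j$ be a unit eigenvector for the largest eigenvalue of $\iota(x_j)^{-1}$. Put
$$\eta=\frac{c_1}{(n+1)(mn)^n},$$
and consider the $mn+1$ nodes $\tau=i/(mn)$, $0\le i\le mn$.

For each $j$, at most $n$ nodes satisfy $|\langle v(\tau),\xi_j\rangle|<\eta$. Otherwise Lagrange interpolation at $n+1$ of them would give
$$|\langle v,\xi_j\rangle|<(n+1)(mn)^n\eta=c_1\quad\text{on }[0,1].$$
Hence some node $\tau$ satisfies $|\langle v(\tau),\xi_j\rangle|\ge\eta$ for all $j$.

Write $u=v(\tau)/|v(\tau)|=\pi(k)u_0$ with $k\in K$. Then $\iota(X)$ satisfies the hypothesis of Lemma 5 with $\delta=(\eta/C_1)^2$, which is a constant multiple of $m^{-2n}$.

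*Step 3: the point $y$.* Take $y=k\exp(rH)\cdot o$. Then $d(o,y)=r$, and Step 1 gives $\Psi_u(\iota(y))\ge2\beta r-\log N$. Since $\Psi_u\circ\iota$ is $2L$-Lipschitz, Lemma 5 yields
$$2L\,d(y,S(X))\ge2\beta r-\log N-\log(2/\delta).$$
As $m\ge2$, this proves (i).

(ii) Let $X$ be a maximal $\frac12$-separated subset of $\bar B(o,r+1)$. Since the volume of balls grows at most exponentially, $|X|\le e^{C_2(r+1)}$ for a constant $C_2$.

Let $y\in\bar B(o,r)$, and let $v\in T_yM$ be a unit vector. Some $x\in X$ lies within $\frac12$ of $\exp_y(-v)$. By Proposition 1, $|\exp_y^{-1}x+v|\le\frac12$, so $\langle\exp_y^{-1}x,v\rangle<0$. Lemma 6 now gives $\bar B(o,r)\subset\overline{S(X)}$.

Adding points to $X$ only enlarges $S(X)$. So (ii) follows, after decreasing $c$ if necessary. ◄

### 3.3. The gap between $S(X)$ and the convex hull

Theorem 1 finds a small gap in small triangles. We now find a large gap in each of the two spaces of Proposition 4.

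**Lemma 7.** *Let $p=e_1+e_2+e_3\in\mathbb R^3$ and $\lambda\ge1$. Let $X\subset SL_3(\mathbb R)/SO(3)$ consist of the matrices*
$$x_1=I+\lambda^2pp^T,\qquad x_2=\operatorname{diag}(\lambda^3,1,\lambda^2),\qquad x_3=\operatorname{diag}(1,\lambda^3,\lambda^2),$$
*rescaled to determinant one. Then $\operatorname{gap}(X)\ge\frac1{13}\log\lambda-O(1)$ as $\lambda\to\infty$.*

*Proof.* For matrices depending on $\lambda$, write $A\sim A'$ if some positive multiple of $A'$ lies between $C^{-1}A$ and $CA$, with $C$ independent of $\lambda$. By monotonicity, $\sim$ is compatible with $\#_s$. It ignores scalar factors, so we may compute with the unscaled matrices.

Fix a basis $(b_1,b_2,b_3)$. We say that $\sum\lambda^{r_i}b_ib_i^T$ has exponents $(r_1,r_2,r_3)$ in this basis. For two such matrices, $\#_s$ interpolates the exponents linearly.

The class of this matrix under $\sim$ is determined by the subspaces $V_r=\operatorname{span}\{b_i:r_i\ge r\}$. Indeed, it is equivalent to $\sum_r\lambda^r\Pi_{V_r}$, where $r$ runs over the exponents and $\Pi$ denotes orthogonal projection.

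Put $E(V,r)=I+\lambda^r\Pi_V$. For $r,r'>0$, let $s=r/(r+r')$ and $r''=rr'/(r+r')$. Computing in a basis adapted to both subspaces gives
$$
\begin{aligned}
E(V,r)\#_sE(V',r')&\sim E(V+V',r'')&&\text{for distinct lines }V,V',\\
E(V,r)\#_sE(V',r')&\sim E(V\cap V',r'')&&\text{for distinct planes }V,V'.
\end{aligned} \tag{9}
$$

In the basis $(e_1,e_3,p)$, the matrices $x_1$ and $x_2$ are equivalent to matrices with exponents $(0,0,2)$ and $(3,2,0)$. The average of these exponents is $(\frac32,1,1)$. This proves the first relation below. The second follows by symmetry, and the third is immediate:
$$x_1\#_{1/2}x_2\sim E(\mathbb Re_1,\tfrac12),\qquad x_1\#_{1/2}x_3\sim E(\mathbb Re_2,\tfrac12),\qquad x_2\#_{1/2}x_3\sim E(\mathbb Re_3,\tfrac12).$$

Apply (9) to the first two of these points, and also to the third point and $x_1\sim E(\mathbb Rp,2)$. We obtain points of $co(X)$ equivalent to
$$E(\operatorname{span}(e_1,e_2),\tfrac14)\qquad\text{and}\qquad E(\operatorname{span}(e_3,p),\tfrac25).$$
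The two planes meet in the line spanned by $u=(e_1+e_2)/\sqrt2$. By (9) again, $co(X)$ contains a point $y\sim E(\mathbb Ru,\frac2{13})$. Thus $\Psi_u(y)\ge\frac2{13}\log\lambda-O(1)$.

On the other hand, the unscaled matrices satisfy $\|x_j^{-1}\|=1$. We have $\langle x_j^{-1}u,u\rangle\ge\frac12$ for $j=2,3$. Since $x_1^{-1}\ge I-\frac13pp^T$, we also have $\langle x_1^{-1}u,u\rangle\ge\frac13$. Lemma 5 gives $\Psi_u\le\log6$ on $S(X)$. As $\Psi_u$ is $2$-Lipschitz, the result follows. ◄

In the upper half-plane $\mathbb H^2$, consider the three geodesic rays
$$\sigma_1(\tau)=-1+ie^{-\tau},\qquad\sigma_2(\tau)=1+ie^{-\tau},\qquad\sigma_3(\tau)=ie^\tau,\qquad\tau\ge0.$$

**Lemma 8.** *Let $X\subset\mathbb H^2\times\mathbb H^2$ consist of*
$$x_1=(\sigma_1(3r),\sigma_3(r)),\qquad x_2=(\sigma_2(2r),\sigma_2(2r)),\qquad x_3=(\sigma_3(r),\sigma_1(3r)).$$
*Then $\operatorname{gap}(X)\ge r/72-O(1)$ as $r\to\infty$.*

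*Proof.* The set $X$ is invariant under exchange of the two factors. Put $h(\zeta)=\log\operatorname{Im}\zeta$, and let $h_1,h_2$ be this function on the two factors. Define
$$\ell_1=h_1+\tfrac72h_2,\qquad\ell_2=\tfrac72h_1+h_2,\qquad F=\min(\ell_1,\ell_2).$$
The function $F$ is $\frac92$-Lipschitz. On $X$, the pair $(h_1,h_2)$ takes the values $(-3r,r)$, $(-2r,-2r)$ and $(r,-3r)$. So $\ell_1,\ell_2\le r/2$ on $X$.

*Step 1: a point of $co(X)$ where $F$ is large.* Write $\approx$ for distance $O(1)$. Any two of the rays are asymptotic to the two ends of one complete geodesic. By Proposition 1, we may therefore compute a fixed number of operations $\#_s$, up to $\approx$, as in a tripod with legs $\sigma_1,\sigma_2,\sigma_3$ and center $i$. We get
$$
\begin{aligned}
y_1&=x_1\#_{1/4}x_3\approx(\sigma_1(2r),i),\\
y_2&=y_1\#_{1/2}x_2\approx(i,\sigma_2(r)),\\
y_3&=y_2\#_{1/4}x_3\approx(\sigma_3(r/4),i).
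\end{aligned}
$$
Let $y\in co(X)$ be the midpoint of $y_3$ and its image under exchange of the factors. Then $y\approx(\sigma_3(r/8),\sigma_3(r/8))$, so
$$F(y)\ge\tfrac9{16}r-O(1). \tag{10}$$

*Step 2: both heights are large where $F>r/2$.* Consider the Busemann functions
$$b_\pm(\zeta)=\log\frac{|\zeta\mp1|^2}{\operatorname{Im}\zeta},$$
and let $g$ be the distance to the geodesic from $-1$ to $1$. These three functions are convex, and each is at least $h$. Moreover $g\le1$ on $\sigma_1$ and $\sigma_2$, and $g(\sigma_3(r))=r$.

The convex function $5g(\zeta_1)+b_-(\zeta_2)$ is at most $r+6$ at $x_1$, at most $2r+7$ at $x_2$, and equal to $2r$ at $x_3$. Together with symmetry, this gives
$$5h_1+h_2\le2r+7,\qquad h_1+5h_2\le2r+7\qquad\text{on }co(X).$$
Subtract these inequalities from $5\ell_1>5r/2$ and $5\ell_2>5r/2$, respectively. We find that
$$h_1,h_2>r/33-1\qquad\text{at all points of }co(X)\text{ where }F>r/2. \tag{11}$$

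*Step 3: $F$ is bounded on $S(X)$.* Both coordinates of any point of $co(X)$ lie in the convex strip $|\operatorname{Re}\zeta|\le1$. We have
$$b_\pm-h=\log\Big(1+\frac{(\operatorname{Re}\zeta\mp1)^2}{(\operatorname{Im}\zeta)^2}\Big),$$
and in this strip the gradient of $b_\pm-h$ has length at most $4e^{-h}$.

Let $\zeta$ be a coordinate of a point as in (11), and let $x$ be the corresponding coordinate of some $x_j$. One of the functions $b=b_\pm$ satisfies $b(x)\le h(x)+1$. Since $d(\zeta,x)=O(r)$, we have $4e^{-h(\zeta)}d(\zeta,x)\le1$ for large $r$. By convexity of $b$,
$$dh(\exp_\zeta^{-1}x)\le db(\exp_\zeta^{-1}x)+1\le b(x)-b(\zeta)+1\le h(x)-h(\zeta)+2.$$
So at such a point, the derivative of $\ell_i$ along the initial velocity of the geodesic to $x_j$ is at most $r/2-\ell_i+9$, for $i=1,2$.

It follows that on the part of $co(X)$ where $F>r/2+9$, both $\ell_1$ and $\ell_2$ decrease along geodesics directed toward a point of $X$. Such a geodesic therefore cannot leave the set $co(X)\cap\{F\le r/2+9\}$. By Remark 1, $F\le r/2+9$ on $S(X)$.

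Comparing with (10), we obtain $d(y,S(X))\ge\frac29\cdot\frac r{16}-O(1)$. ◄

**Theorem 3.** *Let $M$ be a symmetric space of noncompact type.*

*(i) If $M$ has rank one, then $\operatorname{gap}(X)$ is bounded by a constant depending only on $M$, for all nonempty $X\subset M$.*

*(ii) If $M$ has rank at least two, there are $c>0$ and three-point sets $X\subset M$ of arbitrarily large diameter with $\operatorname{gap}(X)\ge c\operatorname{diam}X$.*

*Proof.* (i) Every point of $co(X)$ lies in the hull of a finite subset of $X$, so we may assume that $X$ is finite. Then $\overline{S(X)}$ is compact and star-shaped. The curvature of $M$ lies between two negative constants, so geodesic triangles are uniformly thin. Hence segments with ends in $\overline{S(X)}$ stay within a uniform distance of it, and Proposition 3 applies.

(ii) The sets in Lemmas 7 and 8 have diameters $O(\log\lambda)$ and $O(r)$, respectively. Their diameters tend to infinity because their gaps do. So the assertion holds in those two spaces.

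Rescaling the factors preserves geodesics and changes distances by bounded factors. Both $S(X)$ and $co(X)$ are the same whether they are computed in $M$ or in a complete totally geodesic submanifold containing $X$. Proposition 4 completes the proof. ◄

### 3.4. An application to means and proximal methods

Let $X=\{x_1,\dots,x_m\}\subset M$. A *weighted mean* of $X$ is the minimizer of $\sum t_j\,d(\cdot,x_j)^2$, where $t_j\ge0$ and $\sum t_j=1$.

Let $\varphi_1,\dots,\varphi_m$ be convex nondecreasing real functions on $[0,\infty)$. The *incremental proximal method* [1] for $\sum\varphi_j(d(\cdot,x_j))$ chooses an index $j$ and a step size $\alpha>0$. It then replaces the current point $a$ by the minimizer of
$$\varphi_j(d(\cdot,x_j))+\frac1{2\alpha}\,d(\cdot,a)^2.$$

Let $A(X)$ consist of all weighted means of $X$ and all iterates of this method started in $X$, for all choices of functions, indices and step sizes.

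**Corollary 2.** *We have $A(X)\subset\overline{S(X)}$. Consequently:*

*(i) In $\mathcal P_N$, every point of $A(X)$ satisfies the linear inequalities of Lemma 4.*

*(ii) In a symmetric space of noncompact type, the closure of $A(X)$ contains no ball of radius greater than $C\log m$ when $m\ge2$, where $C$ depends only on the space.*

*(iii) If that space has rank at least two, there are $c>0$ and arbitrarily large three-point sets $X$ whose convex hull contains a point at distance at least $c\operatorname{diam}X$ from $A(X)$.*

*Proof.* A weighted mean $y$ satisfies $\sum t_j\exp_y^{-1}x_j=0$, so Lemma 6 applies to it.

For a proximal step, let $z$ be any point. Let $z'$ be the point of the segment from $a$ to $x_j$ at distance $\min\{d(a,z),d(a,x_j)\}$ from $a$. Then $z'$ is at least as close as $z$ to both $a$ and $x_j$. The minimizer is unique by strong convexity, so it lies on this segment. Hence all iterates lie in $S(X)$.

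The three assertions now follow from Lemma 4 and Theorems 2 and 3. ◄

## References

[1] M. Bačák, *Computing medians and means in Hadamard spaces*, SIAM J. Optim., **24**, 2014, 1542–1566.

[2] B. Bekka, P. de la Harpe, A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.

[3] M. Bessenyei, D.Cs. Kertész, R.L. Lovas, *A sandwich with segment convexity*, arXiv:2009.13400, 2020.

[4] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[5] B.H. Bowditch, *Geometrical finiteness with variable negative curvature*, Duke Math. J., **77**, 1995, 229–274.

[6] M. Bridson, A. Haefliger, *Metric Spaces of Non-positive Curvature*, Springer, 1999.

[7] V. Colao, G. López, G. Marino, V. Martín-Márquez, *Equilibrium problems in Hadamard manifolds*, J. Math. Anal. Appl., **388**, 2012, 61–77.

[8] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proc. Nat. Acad. Sci. USA, **35**, 1949, 652–655.

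[9] A. Goodwin, A.S. Lewis, G. López-Acedo, A. Nicolae, *Recognizing weighted means in geodesic spaces*, arXiv:2406.03913, 2024.

[10] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.

[11] A. Kılıçman, W. Saleh, *A note on starshaped sets in 2-dimensional manifolds without conjugate points*, J. Funct. Spaces, 2014, Article ID 675735.

[12] A. Kristály, C. Li, G. López-Acedo, A. Nicolae, *What do 'convexities' imply on Hadamard manifolds?*, J. Optim. Theory Appl., **170**, 2016, 1068–1074.

[13] A. Lytchak, A. Petrunin, *About every convex set in any generic Riemannian manifold*, J. Reine Angew. Math., **782**, 2022, 235–245.

[14] G.D. Mostow, *Some new decomposition theorems for semi-simple groups*, Mem. Amer. Math. Soc., **14**, 1955, 31–54.

[15] R. Rahimi, A.P. Farajzadeh, S.M. Vaezpour, *A new extension of Fan-KKM theory and equilibrium theory on Hadamard manifolds*, Azerb. J. Math., **7(2)**, 2017.

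[16] K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math., **338**, 2003, 357–390.

[17] X. Zou, *Star-kernel convexity and curvature rigidity on Hadamard manifolds*, arXiv:2612.16285, 2026.
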